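\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm,stmaryrd}
\newcommand{\RR}{\mathbb R}
\newcommand{\To}{\rightrightarrows}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\cspan}{\overline{\operatorname{span}}\,}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
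\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textsc{The solution sets of Attouch-Th\'era duality,\\
with and without paramonotonicity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The zeros of a sum of two maximally monotone operators form a convex set.
Bauschke, Bo\c{t}, Hare and Moursi [J.~Approx.~Theory~164 (2012), 1065--1084]
proved that this set is closed if both operators are paramonotone, and asked
whether it can fail to be closed in finite dimensions. It can, already in the
plane. More generally, we determine \emph{all} nonempty solution sets in every
real Hilbert space: up to translation, they are the images of closed convex sets
under bounded self-adjoint operators. Further summands produce no further sets.
If one of the two summands must be paramonotone, then the self-adjoint operators
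are to be replaced by orthogonal projectors. We also determine, up to isometry,
which two sets can be the primal and the dual solution set of one problem,
provided that both are finite-dimensional or neither is closed. In $\RR^n$ we
find their admissible relative positions as well, except when $n\geq4$, exactly
one of the sets is closed, and the sets are not orthogonal.
\end{abstract}

\section{Introduction}

Our standing assumption is that
\begin{equation}
\boxed{\text{$X\neq\{0\}$ is a real Hilbert space, not necessarily separable.}}
\end{equation}
An operator $A\colon X\To X$ is \emph{monotone} if $\scal{x-y}{u-v}\geq0$ for all
$(x,u),(y,v)\in\gr A$. A monotone operator is \emph{paramonotone} if equality
forces $v\in Ax$ and $u\in Ay$, and \emph{maximally monotone} if it has no proper
monotone extension. Subdifferentials of proper lower semicontinuous convex
functions have both properties. To maximally monotone operators $A$ and $B$,
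Attouch-Th\'era duality \cite{AT} attaches the sets of \emph{primal} and
\emph{dual solutions}
\begin{equation}
Z:=\zer(A+B)\quad\text{and}\quad K:=\zer\big(A^{-1}+B^{-\ovee}\big),
\end{equation}
where $\zer A=A^{-1}0$ and $B^{-\ovee}=(-\Id)\circ B^{-1}\circ(-\Id)$.

Neither sum need be maximally monotone. Nevertheless, $Z$ and $K$ are convex.
This is contained in work of Passty \cite{Passty} and of Eckstein and Svaiter
\cite{ES08,ES09}, and it is a main theme of the study by Bauschke, Bo\c{t}, Hare
and Moursi \cite{BBHM}. These authors proved that $Z$ and $K$ are closed, and that
$(Z-Z)\perp(K-K)$, if both operators are paramonotone. Using an unbounded linear
operator from \cite{BWY}, they found a nonclosed $Z$ in $\ell_2$, and they left
open whether there is one in a finite-dimensional space
\cite[Example~3.11 and Remark~3.12]{BBHM}. Their positive results were recently
extended to inclusions involving a linear operator by Bauschke, Moursi and Singh
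\cite{BMS}, and revisited for parallel sums by Alwadani \cite{Alw}. All these
theorems give necessary conditions on the solution sets.

\emph{We ask which sets actually occur, and hence how much more can be proved
about them.}

The answers are as follows; all solution sets are assumed to be nonempty.
\begin{itemize}
\item The known properties of the extended solution set characterize it
(Theorem~\ref{t:ext}). As a first consequence, $Z$ and $K$ can both be nonclosed
in $\RR^2$, with $B$ the normal cone operator of a line (Example~\ref{ex:plane}).
\item The primal solution sets are exactly the sets $a+W(F)$, where $a\in X$, the
set $F\subseteq X$ is closed and convex, and $W$ is as in the following table
(Theorems~\ref{t:main} and~\ref{t:para}).
\begin{center}
\begin{tabular}{l|l}
maximally monotone summands & $W$\\ \hline
two, both paramonotone & the identity\\
two, at least one paramonotone & an orthogonal projector\\
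two & a bounded self-adjoint operator\\
any finite number & a bounded self-adjoint operator
\end{tabular}
\end{center}
The first row is essentially in \cite{BBHM}. By the last two, a dense subspace is
a solution set if and only if it is an operator range. For instance, $\ell_1$ is
not a solution set in $\ell_2$, although its image under the right shift is one
(Example~\ref{ex:l2}).
\item The sets $Z$ and $K$ constrain each other. We find all pairs $(Z,K)$, up to
isometry of each set, if neither set is closed (Theorem~\ref{t:bottomless}) or if
both are finite-dimensional (Theorem~\ref{t:shadows}).
\item In $\RR^n$ we find the pairs $(Z,K)$ themselves if the sets are orthogonal,
or both closed, or both nonclosed, or if $n\leq3$ (Proposition~\ref{p:reduction},
Theorems~\ref{t:shadows} and~\ref{t:position}, Corollary~\ref{c:three}). The
remaining case is not settled here; Example~\ref{ex:helix} shows that it involves
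an additional obstruction.
\end{itemize}

Section~\ref{s:ext} treats the extended solution set. In Section~\ref{s:domains}
we construct convex functions and skew operators with prescribed domains. They
are used in Section~\ref{s:primal} to classify the primal solution sets.
Sections~\ref{s:pairs} and~\ref{s:position} concern pairs of solution sets.

Our notation follows \cite{BC}. Thus $\Gamma$ is the set of proper lower
semicontinuous convex functions on $X$, while $P_F$ and $N_F$ are the projector
and the normal cone operator of a nonempty closed convex set $F$. The coordinate
projections of a product are $\pi_1$ and $\pi_2$. Hyperplanes need not contain
the origin. For a convex set $C$, \emph{closed or not}, we put
\begin{equation}
\rec C:=\menge{v}{C+\RR_+v\subseteq C}.
\end{equation}
We shall define operators through the \emph{resolvent} $J_A=(\Id+A)^{-1}$ and the
\emph{reflected resolvent} $R_A=2J_A-\Id$.

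\begin{fact}[Minty]\label{f:Minty}
{\rm (See \cite{Minty} and \cite[Chapter~23]{BC}.)}
The map $A\mapsto R_A$ is a bijection from the maximally monotone operators on $X$
onto the nonexpansive maps $X\to X$, and $\gr A=\menge{(J_Ax,x-J_Ax)}{x\in X}$.
\end{fact}

\section{The extended solution set}\label{s:ext}

From now on,
\begin{equation}
\boxed{\text{the letters $A,B,A_1,A_2,\dots$ stand for maximally monotone operators.}}
\end{equation}
Up to a sign convention, the \emph{extended solution set} of \cite{ES08} is
\begin{equation}
\boxed{G(A,B):=\menge{(z,k)\in X\times X}{k\in Az,\ -k\in Bz}.}
\end{equation}
It is denoted by $\gr\mathbf K$ in \cite{BBHM}. We call $E\subseteq X\times X$
\emph{skew} if $\scal{z-z'}{k-k'}=0$ for all $(z,k),(z',k')\in E$, and we call a
linear operator skew if its graph is.

\begin{fact}\label{f:known}
{\rm (See \cite[Corollary~2.13, Proposition~3.1, Corollary~3.7, Theorem~4.5 and
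Corollary~5.5]{BBHM}.)}
\begin{enumerate}
\item $G(A,B)$ is closed, convex and skew, $Z=\pi_1G(A,B)$, and $K=\pi_2G(A,B)$.
\item $G(A,B)=\menge{(J_Ax,x-J_Ax)}{x\in\Fix R_BR_A}$.
\item If $A$ and $B$ are paramonotone, then $Z$ and $K$ are closed and
$G(A,B)=Z\times K$.
\end{enumerate}
\end{fact}

Passing from $(A,B)$ to $\big(A(\cdot-z_0)+k_0,\,B(\cdot-z_0)-k_0\big)$ translates
$G(A,B)$ by $(z_0,k_0)$, and it preserves maximal monotonicity and
paramonotonicity. We may therefore translate solution sets freely.

\begin{lemma}\label{l:span}
Let $E\subseteq X\times X$ be skew with $(0,0)\in E$, and set $\Lambda=\cspan E$.
Then
\begin{equation}\label{e:bilinear}
(\forall (z,k)\in\Lambda)(\forall (z',k')\in\Lambda)\quad
\scal{z}{k'}+\scal{z'}{k}=0.
\end{equation}
In particular, $(0,w)\in\Lambda$ implies $w\perp\pi_1E$, and $(v,0)\in\Lambda$
implies $v\perp\pi_2E$.
\end{lemma}
\begin{proof}
For two points of $E$ we have $\scal zk=\scal{z'}{k'}=\scal{z-z'}{k-k'}=0$, which
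gives the identity. It extends to $\Lambda$ by bilinearity and continuity.
\end{proof}

\begin{theorem}[realization]\label{t:ext}
Let $\varnothing\neq E\subseteq X\times X$, and set $C=\pi_1E$ and $D=\pi_2E$.
\begin{enumerate}
\item $E=G(A,B)$ for some $A$ and $B$ if and only if $E$ is closed, convex and
skew. In this case $B$ can be chosen to have an affine graph.
\item $E=G(A,B)$ for some $A$ and some paramonotone $B$ if and only if $E$ is
closed and convex, and $(C-C)\perp(D-D)$.
\end{enumerate}
\end{theorem}
\begin{proof}
``$\Rightarrow$'': In view of Fact~\ref{f:known}(i), only the orthogonality in (ii)
needs proof. We adapt the argument of \cite[Theorem~5.3]{BBHM}. Since $E$ is skew
and $B$ is paramonotone, $C\times(-D)\subseteq\gr B$. Monotonicity of $B$ now
gives $\scal{z-z'}{k'-k}\geq0$ for all $z,z'\in C$ and all $k,k'\in D$. Exchanging
$k$ and $k'$ yields equality.

``$\Leftarrow$'': In both cases $E$ is skew, and we may assume that $(0,0)\in E$.
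By Lemma~\ref{l:span}, the maps $(z,k)\mapsto z\pm k$ are linear isometries on
$\Lambda=\cspan E$. Hence $M=\menge{z+k}{(z,k)\in\Lambda}$ is a closed subspace,
and
\begin{equation}
F=\menge{z+k}{(z,k)\in E}
\end{equation}
is a closed convex subset of $M$. In case (i), let $U$ be the partial isometry that
vanishes on $M^\perp$ and sends $z+k$ to $z-k$ for $(z,k)\in\Lambda$. In case (ii),
set $V=\cspan C$, note that $E\subseteq V\times V^\perp$, and let $U=2P_V-\Id$.
Either way $\|U\|\leq1$, the operator $U^*U$ fixes every point of $F$, and
$U(z+k)=z-k$ for $(z,k)\in E$. By Fact~\ref{f:Minty}, we can define $A$ and $B$ by
\begin{equation}\label{e:AB}
R_A=UP_F\quad\text{and}\quad R_B=U^*.
\end{equation}
Then $R_BR_A=P_F$, so $\Fix R_BR_A=F$. For $(z,k)\in E$ we have
$J_A(z+k)=\frac12(z+k)+\frac12(z-k)=z$. Thus $G(A,B)=E$ by Fact~\ref{f:known}(ii).
Since $R_B$ is linear, $\gr B$ is a subspace. In case (ii), $B=N_V$ is
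paramonotone.
\end{proof}

In case (ii), the operator $A$ in \eqref{e:AB} is Spingarn's partial inverse
\cite{Spingarn}, with respect to $V$, of the operator whose reflected resolvent is
$P_F$. We can now answer the question in \cite[Remark~3.12]{BBHM}.

\begin{example}[nonclosed solution sets in the plane]\label{ex:plane}
Let $X=\RR^2$, $F=\menge{(s,t)}{s>0,\ st\geq1}$ and $U(s,t)=(s,-t)$. Define $A$ by
$R_A=UP_F$, and let $B=N_{\RR\times\{0\}}$. Then $R_BR_A=P_F$ and $J_A(s,t)=(s,0)$
on $F$, so $G(A,B)=\menge{((s,0),(0,t))}{(s,t)\in F}$. Therefore
\begin{equation}
Z=\left]0,+\infty\right[\times\{0\}\quad\text{and}\quad
K=\{0\}\times\left]0,+\infty\right[.
\end{equation}
\end{example}

\begin{remark}[one paramonotone operator]
Exchanging $A$ and $B$ keeps $Z$ and replaces $K$ by $-K$. Hence
$(Z-Z)\perp(K-K)$ as soon as either operator is paramonotone.
Example~\ref{ex:plane} shows that none of the conclusions of
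Fact~\ref{f:known}(iii) survives under this weaker hypothesis.
\end{remark}

\section{Domains of convex functions and of skew operators}\label{s:domains}

Theorem~\ref{t:ext} turns our problem into one about projections of closed convex
skew sets. We build such sets from epigraphs and from graphs of unbounded skew
operators. The first lemma is standard.

\begin{lemma}\label{l:marginal}
Let $Y$ be a real Hilbert space, and let $E\subseteq X\times Y$ be nonempty, closed
and convex. Then $h\colon x\mapsto\inf\menge{\|y\|}{(x,y)\in E}$ belongs to
$\Gamma$, and $\dom h=\pi_1E$.
\end{lemma}
\begin{proof}
Only lower semicontinuity is in question. Let $x_n\to x$ with $h(x_n)\leq\alpha$,
and choose $(x_n,y_n)\in E$ with $\|y_n\|\leq\alpha+1/n$. Since $E$ is weakly
closed, a weak cluster point $y$ of $(y_n)$ satisfies $(x,y)\in E$ and
$\|y\|\leq\alpha$.
\end{proof}

Part (i) of the next result goes back to Klee \cite{Klee}, in the language of
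projections of closed convex sets.

\begin{lemma}\label{l:Klee}
Suppose that $X$ is finite-dimensional, and let $\varnothing\neq C\subseteq X$.
\begin{enumerate}
\item $C=\dom f$ for some $f\in\Gamma$ if and only if $C$ is a convex $F_\sigma$
set.
\item If $C$ is a convex $F_\sigma$ set and $0\neq v\in\rec C$, then $f$ can be
chosen so that $f(z+tv)\to-\infty$ as $t\to+\infty$, for every $z\in C$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): The domain of $f\in\Gamma$ is convex and is the union of the closed sets
$\{f\leq n\}$. Conversely, write $C$ as the union of compact sets
$C_1\subseteq C_2\subseteq\cdots$ and put
$\psi(x)=\|x\|^2+\inf\menge{n}{x\in C_n}$. This function is proper, lower
semicontinuous and supercoercive. The convex hull $f_0$ of such a function belongs
to $\Gamma$ and has domain $\conv\dom\psi$ \cite[Corollary~3.47]{RW}. So
$\dom f_0=C$.

(ii): Set $f_1(z)=\inf_{t\geq0}f_0(z-tv)$. This is a nonnegative convex function
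with domain $C+\RR_+v=C$, and it is nonincreasing in the direction $v$. Since
$f_0\geq\|\cdot\|^2$, the sets $\{f_0\leq\alpha\}$ are compact. Hence the infimum
is attained and $\{f_1\leq\alpha\}=\{f_0\leq\alpha\}+\RR_+v$ is closed. Take
$f=f_1-\scal v\cdot$.
\end{proof}

In a complex Hilbert space, the next theorem would follow by taking $S=iW^{-1}$.
Over the reals there may be no rotation commuting with $W$, so we use a weighted
shift on the part of the space where rotations are unavailable. The dyadic
description of $\ran W$ is that of Fillmore and Williams \cite{FW}.

\begin{theorem}[closed skew operators with prescribed domain]\label{t:skew}
Let $W\colon X\to X$ be bounded, self-adjoint and injective. Then there is a skew
linear operator $S\colon\ran W\to X$ whose graph is closed in $X\times X$.
\end{theorem}
\begin{proof}
We may assume that $\|W\|\leq1$. For $n\geq0$, let $X_n$ be the spectral subspace
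of $W$ associated with $\menge{\lambda}{2^{-n-1}<|\lambda|\leq2^{-n}}$. Since $W$
is injective, $X=\bigoplus_nX_n$. Moreover, $W$ maps $X_n$ onto itself, with
$2^{-n-1}\|x\|\leq\|Wx\|\leq2^{-n}\|x\|$ there. Hence $\ran W$ is the domain of
\begin{equation}
\Delta\colon x\mapsto\sum_n2^nP_{X_n}x,\qquad
\dom\Delta=\Big\{x\in X~\Big|~\sum_n4^n\|P_{X_n}x\|^2<+\infty\Big\}.
\end{equation}
This domain is complete in the norm $\|\Delta x\|$, and $\|\Delta x\|\geq\|x\|$. It
thus suffices to find a skew $S$ on $\dom\Delta$ for which $\|x\|+\|Sx\|$ is
equivalent to $\|\Delta x\|$.

Split $X_n=X_n'\oplus X_n''$ orthogonally, where $\dim X_n''=1$ if $\dim X_n$ is
finite and odd, and $X_n''=\{0\}$ otherwise. The subspaces $X'=\bigoplus_nX_n'$ and
$X''=\bigoplus_nX_n''$ reduce $\Delta$, so we may treat them separately.

Arrange an orthonormal basis of each $X_n'$ in pairs, and rotate by $\pi/2$ in the
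plane spanned by each pair. This defines a skew isometry $Q$ of $X'$ that leaves
every $X_n'$ invariant. On $X'\cap\dom\Delta$ put $S=Q\Delta$. Then
$\scal x{Sx}=0$ and $\|Sx\|=\|\Delta x\|$.

If $X''$ is finite-dimensional, put $S=0$ on $X''$. Otherwise $X''$ has an
orthonormal basis $(e_j)_{j\geq1}$ with $\Delta e_j=d_je_j$ and
$d_{j+1}\geq2d_j>0$. For $x=\sum_j\xi_je_j\in\dom\Delta$, put
\begin{equation}
Sx=\sum_{j\geq1}d_j\xi_je_{j+1}-\sum_{j\geq1}d_j\xi_{j+1}e_j.
\end{equation}
The first sum has norm $\|\Delta x\|$. The second has norm at most
$\frac12\|\Delta x\|$, because $d_j\leq\frac12d_{j+1}$. Therefore
$\frac12\|\Delta x\|\leq\|Sx\|\leq\frac32\|\Delta x\|$. Finally, each of the two
sums has inner product $\sum_jd_j\xi_j\xi_{j+1}$ with $x$, so $\scal x{Sx}=0$.
\end{proof}

\section{Primal solution sets}\label{s:primal}

Every primal problem is the dual of its dual, and dualizing preserves
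paramonotonicity. The results of this section therefore describe the dual solution
sets as well. We begin with sets that lie in a closed hyperplane.

\begin{proposition}\label{p:flat}
For a nonempty subset $C$ of a closed hyperplane, the following are equivalent.
\begin{enumerate}
\item $C=\dom f$ for some $f\in\Gamma$.
\item $C=a+P_V(F)$ for some $a\in X$, closed subspace $V$ and closed convex set
$F\subseteq X$.
\item $C=\zer(A+B)$ for some $A$ and some paramonotone $B$.
\item $C=\zer(A+B)$ for some $A$ and $B$.
\end{enumerate}
The implication {\rm(ii)}$\Rightarrow${\rm(iii)} holds for every nonempty
$C\subseteq X$.
\end{proposition}
\begin{proof}
(i)$\Rightarrow$(ii): Take $a\in C$ and a unit vector $e\perp(C-a)$. Put
$V=\{e\}^\perp$ and $F=\menge{x+te}{x\in V,\ f(a+x)\leq t}$.

(ii)$\Rightarrow$(iii): Apply Theorem~\ref{t:ext}(ii) to the closed convex set
$\menge{(a+P_Vx,P_{V^\perp}x)}{x\in F}$.

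(iii)$\Rightarrow$(iv): Clear.

(iv)$\Rightarrow$(i): Combine Fact~\ref{f:known}(i) and Lemma~\ref{l:marginal}.
\end{proof}

\begin{theorem}[all solution sets]\label{t:main}
For $\varnothing\neq C\subseteq X$, the following are equivalent.
\begin{enumerate}
\item $C=\zer(A+B)$ for some $A$ and $B$.
\item $C=\zer(A_1+\cdots+A_m)$ for some $m\geq1$ and some $A_1,\dots,A_m$.
\item $C=a+W(F)$ for some $a\in X$, bounded self-adjoint $W\colon X\to X$ and
closed convex set $F\subseteq X$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii): Clear.

(ii)$\Rightarrow$(iii): As in \cite{ES09}, consider
\begin{equation}
E=\menge{(z,u)\in X\times X^m}{u_1\in A_1z,\dots,u_m\in A_mz,\ u_1+\cdots+u_m=0}.
\end{equation}
This set is closed and convex: apply Fact~\ref{f:known}(i) in $X^m$ to
$A_1\times\cdots\times A_m$ and the normal cone operator of the diagonal. Also
$C=\pi_1E$. If $C$ lies in a closed hyperplane, we conclude by
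Lemma~\ref{l:marginal} and Proposition~\ref{p:flat}.

Suppose that $C$ lies in no closed hyperplane. Fix $(a,b)\in E$, and set
$E_0=E-(a,b)$, $Y=\cspan E_0$ and $L=\pi_1|_Y$. We claim that $L$ is injective. For
$(z,u),(z',u')\in E$, the numbers $\scal{z-z'}{u_i-u_i'}$ are nonnegative and add
up to zero, so they all vanish. Thus each set
$E_i=\menge{(z,u_i)}{(z,u)\in E_0}$, $1\leq i\leq m$, is skew and contains the
origin. If $(0,w)\in Y$, then $(0,w_i)\in\cspan E_i$, and Lemma~\ref{l:span} gives
$w_i\perp(C-a)$. Hence $w_i=0$ for every $i$, as claimed.

In the polar decomposition $L=WU$, where $W=(LL^*)^{1/2}$, the operator
$U\colon Y\to X$ is therefore an isometry. So $F=U(E_0)$ is closed and convex, and
$C=a+L(E_0)=a+W(F)$.

(iii)$\Rightarrow$(i): We may assume that $a=0$. If $W$ is not injective, then
$C\subseteq(\ker W)^\perp$ lies in a closed hyperplane. Lemma~\ref{l:marginal},
applied to $\menge{(Wx,x)}{x\in F}$, and Proposition~\ref{p:flat} then yield (i).

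If $W$ is injective, take $S$ from Theorem~\ref{t:skew}. The operator $SW$ is
everywhere defined and has a closed graph, so it is bounded. Consequently,
\begin{equation}
\Phi\colon X\to\gr S\colon x\mapsto(Wx,SWx)
\end{equation}
is a continuous linear bijection between Banach spaces, and hence a homeomorphism.
It follows that $\Phi(F)$ is a closed convex skew subset of $X\times X$ with
$\pi_1\Phi(F)=C$. Now apply Theorem~\ref{t:ext}(i).
\end{proof}

\begin{theorem}[the effect of paramonotonicity]\label{t:para}
Let $\varnothing\neq C\subseteq X$.
\begin{enumerate}
\item $C=\zer(A+B)$ for some $A$ and $B$, both paramonotone, if and only if $C$ is
closed and convex.
\item $C=\zer(A+B)$ for some $A$ and $B$, at least one of them paramonotone, if
and only if $C$ is a translate of the image of a closed convex set under the
orthogonal projector onto a closed subspace.
\end{enumerate}
\end{theorem}
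\begin{proof}
(i): Necessity is in Fact~\ref{f:known}. For sufficiency take $A=N_C$ and $B=0$.

(ii): Proposition~\ref{p:flat} gives sufficiency, and also necessity when $C$ lies
in a closed hyperplane. Otherwise, the relation $(C-C)\perp(K-K)$ forces $K$ to be
a singleton $\{k\}$. Then $C\times\{k\}=G(A,B)$ is closed and convex, and
$C=P_X(C)$ has the required form.
\end{proof}

An \emph{operator range} is the range of a bounded linear operator from a Hilbert
space into $X$.

\begin{corollary}\label{c:special}
The following hold.
\begin{enumerate}
\item A nonempty subset of $\RR^n$ is a primal solution set if and only if it is a
closed convex set or a convex $F_\sigma$ set with empty interior. One of the
operators can always be chosen paramonotone.
\item A dense linear subspace of $X$ is a primal solution set if and only if it is
an operator range. If the subspace is proper, then neither operator can be
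paramonotone.
\end{enumerate}
\end{corollary}
\begin{proof}
(i): A convex set with empty interior lies in a hyperplane, so it is covered by
Proposition~\ref{p:flat} and Lemma~\ref{l:Klee}(i). If $a+W(F)$ has nonempty
interior, then $W$ is invertible and the set is closed. Closed convex sets are
covered by Theorem~\ref{t:para}(i).

(ii): If $C=a+W(F)$ is a dense subspace, then $W$ is injective. Since $0\in C$, we
can translate $F$ to achieve $a=0$. Then $F=W^{-1}(C)$ is a closed subspace and
$C=\ran W|_F$. The converse follows from Theorem~\ref{t:main} and
$\ran L=\ran(LL^*)^{1/2}$. The last assertion follows from
Theorem~\ref{t:para}(ii).
\end{proof}

\begin{example}\label{ex:l2}
Let $X=\ell_2$, with unit vectors $e_1,e_2,\dots$, and let $H=\{e_1\}^\perp$.
\begin{enumerate}
\item The dense operator range $\menge{x}{\sum_nn^2x_n^2<+\infty}$ is a primal
solution set, but only of problems in which neither operator is paramonotone.
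\item The dense subspace $\ell_1$ is not the set of zeros of any finite sum of
maximally monotone operators. Otherwise $\ell_1=\ran L$ for a bounded injective
operator $L$ on some Hilbert space $Y$. By the closed graph and open mapping
theorems, $Y$ would be isomorphic to the nonreflexive space
$(\ell_1,\|\cdot\|_1)$.
\item The right shift maps $\ell_1$ isometrically onto $\ell_1\cap H$. This
nonclosed set \emph{is} a primal solution set, even with $B$ paramonotone: apply
Proposition~\ref{p:flat} to the function that equals $\|\cdot\|_1$ on $H$ and
$+\infty$ elsewhere.
\item The finitely supported sequences in $H$ form a convex $F_\sigma$ subset of a
closed hyperplane, but not a primal solution set. Indeed, suppose that
$f\in\Gamma$ is finite at $e_2,e_3,\dots$. Choose $\lambda_n>0$ with
$\sum_{n\geq2}\lambda_n=1$ and $\sum_{n\geq2}\lambda_n|f(e_n)|<+\infty$. Then
$\sum_{n\geq2}\lambda_ne_n\in\dom f$, by convexity and lower semicontinuity.
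\end{enumerate}
By (i) and (iii), the first three rows of the table in the introduction describe
three different classes in $\ell_2$.
\end{example}

\section{Pairs of primal and dual solution sets}\label{s:pairs}

\begin{definition}
Let $C$ and $D$ be nonempty subsets of $X$. We call $(C,D)$ a \emph{solution pair}
if $(C,D)=(Z,K)$ for some $A$ and $B$, and a \emph{shadow pair} if $C=\pi_1E$ and
$D=\pi_2E$ for some closed convex $E\subseteq X\times X$. The pair is
\emph{orthogonal} if $(C-C)\perp(D-D)$.
\end{definition}

\begin{proposition}\label{p:reduction}
Every solution pair is a shadow pair. The solution pairs of problems with $B$
paramonotone are exactly the orthogonal shadow pairs. In particular, if $(C,D)$ is
a shadow pair, then $(C\times\{0\},\{0\}\times D)$ is a solution pair in
$X\times X$.
\end{proposition}
\begin{proof}
Combine Fact~\ref{f:known}(i) and Theorem~\ref{t:ext}(ii).
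\end{proof}

Being a shadow pair is unaffected when affine isometries are applied separately to
the closed affine hulls of the two sets. Thus, up to isometry of each set and with
the ambient space left free, solution pairs and shadow pairs are the same thing.

Let us call a set \emph{bottomless} if it is the domain of some $f\in\Gamma$ with
$\inf f=-\infty$.

\begin{theorem}[two nonclosed sets]\label{t:bottomless}
If $(C,D)$ is a shadow pair and $C$ is not closed, then $D$ is bottomless. Any two
bottomless sets form a shadow pair. Consequently, two nonclosed sets form a shadow
pair if and only if both are bottomless.
\end{theorem}
\begin{proof}
Let $E$ be closed and convex with $\pi_1E=C$ and $\pi_2E=D$. Take $(z_n,k_n)\in E$
with $z_n\to z\notin C$. Since $E$ is weakly closed, $(k_n)$ is unbounded. The
uniform boundedness principle provides $w\in X$ with
$\sup_n\scal w{k_n}=+\infty$. By Lemma~\ref{l:marginal}, the function
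\begin{equation}
k\mapsto\inf\menge{\|x\|}{(x,k)\in E}-\scal wk
\end{equation}
belongs to $\Gamma$ and has domain $D$. It is unbounded below along $(k_n)$.

Next, let $C=\dom f$ and $D=\dom g$, where $f,g\in\Gamma$ are unbounded below. The
closed convex set $\menge{(z,k)}{f(z)+g(k)\leq0}$ has the projections $C$ and $D$.
\end{proof}

In finite dimensions we can treat all pairs. We use the following closedness
criterion.

\begin{fact}\label{f:Rock}
{\rm (See \cite[Theorem~9.1]{Rock}.)}
Let $E$ be a nonempty closed convex subset of a Euclidean space, and let $L$ be a
linear map. Suppose that $-d\in\rec E$ for every $d\in\ker L\cap\rec E$. Then
$L(E)$ is closed and $\rec L(E)=L(\rec E)$.
\end{fact}

Directly from the definition, every convex set $E\subseteq X\times X$ satisfies
\begin{equation}\label{e:rec}
\rec E\subseteq\rec(\pi_1E)\times\rec(\pi_2E).
\end{equation}

\begin{theorem}[finite-dimensional pairs]\label{t:shadows}
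Suppose that $X$ is finite-dimensional. Nonempty subsets $C$ and $D$ of $X$ form a
shadow pair if and only if both are convex $F_\sigma$ sets and at least one of the
following holds.
\begin{enumerate}
\item $C$ and $D$ are closed.
\item $\rec C\neq\{0\}$ and $\rec D\neq\{0\}$.
\item One of the two sets is closed, and its recession cone is not a linear
subspace.
\end{enumerate}
\end{theorem}
\begin{proof}
``$\Leftarrow$'': In case (i), take $E=C\times D$. In case (ii), both sets are
bottomless by Lemma~\ref{l:Klee}(ii), and Theorem~\ref{t:bottomless} applies.

In case (iii), say $C$ is closed, $v\in\rec C$ and $-v\notin\rec C$. The set $C$ is
an intersection of halfspaces $\{\scal a\cdot\geq\alpha\}$. All of them satisfy
$\scal av\geq0$. Since $-v\notin\rec C$, we can fix one with $\scal av>0$. Take
$k_0\in D$ and $g\in\Gamma$ with $\dom g=D$ and $g(k_0)=0$. The set
\begin{equation}
E=\menge{(z,k)\in C\times X}{g(k)\leq\scal az-\alpha}
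\end{equation}
is closed and convex, and $C\times\{k_0\}\subseteq E\subseteq C\times D$. For
$z\in C$ and $k\in D$, we have $(z+tv,k)\in E$ when $t$ is large. So $E$ has the
projections $C$ and $D$.

``$\Rightarrow$'': Let $E$ be closed and convex with projections $C$ and $D$. These
are convex $F_\sigma$ sets by Lemmas~\ref{l:marginal} and~\ref{l:Klee}(i). Suppose
that (i) and (ii) fail, and that $D$, say, is not closed. Fact~\ref{f:Rock},
applied to $\pi_2$, gives $v$ with $(v,0)\in\rec E$ and $(-v,0)\notin\rec E$. By
\eqref{e:rec}, $0\neq v\in\rec C$. As (ii) fails, $\rec D=\{0\}$. Hence
$\rec E=R\times\{0\}$ for a closed convex cone $R$. Now Fact~\ref{f:Rock}, applied
to $\pi_1$, shows that $C$ is closed.

It remains to show that $-v\notin\rec C$. Choose finitely many elements of the dual
cone $R^\oplus=\menge{u}{(\forall r\in R)\ \scal ur\geq0}$ that span
$\spn R^\oplus$, and let $a$ be their sum. Then $\scal a\cdot\geq0$ on $R$. If
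$r\in R$ and $\scal ar=0$, then $r\perp R^\oplus$, so $-r\in R^{\oplus\oplus}=R$.
Thus $\scal av>0$, and Fact~\ref{f:Rock} applies to
$L\colon(z,k)\mapsto\scal az$. It shows that the interval
$L(E)=\menge{\scal az}{z\in C}$ has recession cone $\RR_+$, and so is bounded
below. Therefore $-v\notin\rec C$, and (iii) holds.
\end{proof}

\begin{example}[intervals]
The interval $\left]0,1\right[$ forms a shadow pair with an interval $D$ if and
only if $D$ is a closed half-line. Hence an open segment of primal solutions can
be accompanied by a closed ray of dual solutions. In no Hilbert space can it be
accompanied by an open ray or by a line.
\end{example}

\section{Relative position in Euclidean spaces}\label{s:position}

In this section,
\begin{equation}
\boxed{X=\RR^n.}
\end{equation}
Proposition~\ref{p:reduction} and Theorem~\ref{t:shadows} list all orthogonal
solution pairs. Without paramonotonicity, orthogonality gives way to the following
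condition.

\begin{definition}
Let $C$ and $D$ be nonempty subsets of $X$, and set $V=\spn(C-C)$. The pair $(C,D)$
is \emph{coupled} if there are $(z_0,k_0)\in C\times D$ and a skew linear operator
$S\colon V\to V$ such that $P_V(D-k_0)=S(C-z_0)$.
\end{definition}

\begin{theorem}\label{t:position}
Every solution pair is coupled. Moreover, for nonempty convex $F_\sigma$ subsets
$C$ and $D$ of $X$, the following hold.
\begin{enumerate}
\item If both sets are closed, then $(C,D)$ is a solution pair if and only if it
is coupled.
\item If neither set is closed, then $(C,D)$ is a solution pair if and only if it
is coupled and
\begin{equation}\label{e:vertical}
(\rec C)\cap(D-D)^\perp\neq\{0\}\quad\text{and}\quad
(\rec D)\cap(C-C)^\perp\neq\{0\}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $(C,D)$ be the solution pair of $(A,B)$, and put $E=G(A,B)$. Fix
$(z_0,k_0)\in E$ and set $\Lambda=\spn\big(E-(z_0,k_0)\big)$, so that
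$\pi_1\Lambda=V$. By Lemma~\ref{l:span}, the rule $Sz=P_Vk$ for $(z,k)\in\Lambda$
defines a skew linear operator on $V$. We have
\begin{equation}\label{e:coupling}
(\forall(z,k)\in E)\quad P_V(k-k_0)=S(z-z_0),
\end{equation}
so $(C,D)$ is coupled. If $C$ is not closed, Fact~\ref{f:Rock} gives $w\neq0$ with
$(0,w)\in\rec E\subseteq\Lambda$. By \eqref{e:rec} and Lemma~\ref{l:span},
$w\in(\rec D)\cap(C-C)^\perp$. The other half of \eqref{e:vertical} follows in the
same way when $D$ is not closed.

Conversely, let $(C,D)$ be coupled. After a translation, $z_0=k_0=0$. The subspace
\begin{equation}
\Sigma=\menge{(z,k)\in V\times X}{P_Vk=Sz}
\end{equation}
is skew, and $\Sigma\cap(C\times D)$ has the projections $C$ and $D$. In case (i)
this intersection is closed and convex, so Theorem~\ref{t:ext}(i) applies.

In case (ii), take nonzero vectors $v$ and $w$ from the first and the second set in
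\eqref{e:vertical}, respectively. Clearly $(0,w)\in\Sigma$. Moreover, $v\in V$ and
$v\perp P_V(D)=S(C)$. Since $S$ is skew and $C$ spans $V$, this gives $Sv=0$, that
is, $(v,0)\in\Sigma$. Let $f$ and $g$ be given by Lemma~\ref{l:Klee}(ii) for
$(C,v)$ and $(D,w)$. Then
\begin{equation}
E=\menge{(z,k)\in\Sigma}{f(z)+g(k)\leq0}
\end{equation}
is a closed convex skew subset of $C\times D$. If $(z,k)\in\Sigma\cap(C\times D)$,
then $(z,k+tw)$ and $(z+tv,k)$ lie in $E$ for large $t$. Hence $E$ has the
projections $C$ and $D$, and Theorem~\ref{t:ext}(i) applies again.
\end{proof}

\begin{corollary}[dimension at most three]\label{c:three}
Suppose that $n\leq3$. Nonempty subsets $C$ and $D$ of $X$ form a solution pair if
and only if one of the following holds.
\begin{enumerate}
\item The pair is orthogonal and satisfies the criterion of
Theorem~\ref{t:shadows}.
\item One set is closed and convex, and the other is a translate of its image
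under a skew linear operator on $X$.
\end{enumerate}
\end{corollary}
\begin{proof}
Condition (i) is sufficient by Proposition~\ref{p:reduction}. For (ii), apply
Theorem~\ref{t:ext}(i) to the graph of the affine map over the closed set,
exchanging the coordinates if that set is $D$.

For necessity, use the notation of the first paragraph of the preceding proof, with
$z_0=k_0=0$. If $S=0$, then the pair is orthogonal and (i) holds. Otherwise $S$ has
rank at least $2$. Suppose that $\Lambda$ contained nonzero elements $(v,0)$ and
$(0,w)$. Then $v\in\ker S$ would give $\dim V\geq3$, and $w\perp V$ would give
$n\geq4$. So one of the coordinate projections is injective on $\Lambda$; by
symmetry, let it be $\pi_1$. Then $C=\pi_1E$ is closed, $\Lambda$ is the graph of a
skew linear map $S_0\colon V\to X$, and $D=S_0(C)$. Finally,
$S_0P_V-(P_{V^\perp}S_0P_V)^*$ is a skew extension of $S_0$ to $X$.
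\end{proof}

We have no criterion for nonorthogonal pairs in $\RR^n$, $n\geq4$, in which exactly
one set is closed. Our last example shows that the necessary conditions found so
far do not suffice there.

\begin{example}[an obstruction in $\RR^4$]\label{ex:helix}
Let $X=\RR^2\times\RR\times\RR$, let $Q$ be the closed unit disc of $\RR^2$, put
$k_\theta=(\cos\theta,\sin\theta,0,\theta)$, and set
\begin{equation}
C=Q\times\RR_+\times\{0\}\quad\text{and}\quad
D=\conv\menge{k_\theta}{0\leq\theta<2\pi}.
\end{equation}
Then $(C,D)$ is a coupled shadow pair, and $C$ is closed with a nonzero recession
direction orthogonal to $D-D$. Nevertheless, $(C,D)$ is not a solution pair.
\end{example}
\begin{proof}
The set $D$ is a countable union of compact sets, $\rec C=\RR_+e_3$, and
$e_3\perp D$. So $(C,D)$ is a shadow pair by Theorem~\ref{t:shadows}(iii). Here
$V=\{e_4\}^\perp$ and $P_V(D)=Q\times\{0\}\times\{0\}$. The pair is therefore
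coupled, with $z_0=0$, the point $(0,0,0,\pi/2)$ of $D$, and the operator
$(x_1,x_2,x_3,0)\mapsto(-x_2,x_1,0,0)$.

Suppose that $E=G(A,B)$ has the projections $C$ and $D$, and let $S$ be as in
\eqref{e:coupling}. Since $D$ is bounded, $Se_3=0$. For $0\leq\theta<2\pi$, choose
$q_\theta\in Q$ and $s\geq0$ with $\big((q_\theta,s,0),k_\theta\big)\in E$. There
is also $k\in D$ with $\big((q_\theta,0,0),k\big)\in E$, and \eqref{e:coupling}
gives $P_Vk=P_Vk_\theta$. Because $(\cos\theta,\sin\theta)$ is an extreme point of
$Q$, the only point of $D$ with this projection is $k_\theta$. Hence
$\big((q_\theta,0,0),k_\theta\big)\in E$. Now let $\theta\to2\pi$. As $Q$ is compact
and $E$ is closed, we obtain $(1,0,0,2\pi)\in D$. But the only point of $D$ with
projection $(1,0,0,0)$ is $(1,0,0,0)$ itself.
\end{proof}

\end{document}
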